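# Weak Realizations of Multivariate Gaussian Random Variables on One-Hop Networks: Coding Without Excess Rate and Distributed Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One encoder maps i.i.d. copies of a nondegenerate Gaussian vector into $m$ messages. Each of finitely many decoders receives a prescribed subset of the messages and reproduces a linear function of the source under mean-square error. The model includes the Gray–Wyner network with a channel for every group of receivers, and multiple description coding with all $2^m-1$ decoders.

We determine the Pangloss plane of this network, that is, the achievable rates whose sum equals the joint rate distortion function, for every choice of subsets and all positive distortions. Each of its points is attained by realizing the source as a sum of independent Gaussian vectors, one per message, and a residual.

The same argument gives the whole rate region for generating a nondegenerate Gaussian vector, in total variation, from unlimited private randomness and independent seeds shared by arbitrary groups of terminals. This extends Wyner's common information to networks. Both characterizations are convex and have exponential strong converses.

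The proofs use (1) additive weak realizations, (2) the greedy decomposition of submodular functions, and (3) a wringing lemma for conditional covariance matrices. The source coding region above the Pangloss plane is not determined.

## I. Introduction, Basic Concepts, Literature, Outline of Results

Many problems of network information theory ask how to split a random vector into parts, each available to a prescribed group of users. For two Gaussian vectors and one common part, Charalambous and van Schuppen [1] approach this question through realization theory. They use the Gaussian random variables (RVs) that make the two vectors conditionally independent to compute Wyner's common information and to study the Pangloss plane of the Gray–Wyner network. They leave open how far such realizations reach in other multi-user problems.

This paper shows that Gaussian realizations solve both problems for any number of users, with groups that overlap arbitrarily. Throughout, the source is

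$$X^n=(X(1),\dots,X(n)),\qquad X(t)\in G(0,Q)\ \text{i.i.d.},\qquad Q\in\mathbb R^{p\times p},\quad Q\succ0. \tag{1}$$

Section I-A introduces the concepts, and Sections I-B and I-C state the two problems and review the literature. The results are in Section II and their proofs in Section III.

### A. Three Concepts

*Notation.* $G(0,Q)$ is the centered Gaussian law with covariance $Q$, and $G^n$ is the law in (1). Information is measured in nats, and $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$ we write $R(S)=\sum_{e\in S}R_e$ for numbers, $K_S=\sum_{e\in S}K_e$ for matrices, and $M_S=(M_e)_{e\in S}$ for RVs. The *error covariance* given an RV $V$, and the *total correlation* of $M=M_{[m]}$, are

$$\mathcal E(V)=\frac1n\sum_{t=1}^n\mathbf E\,\mathrm{Cov}(X(t)\mid V),\qquad \mathrm{TC}(M)=\mathrm{KL}\Big(\mathbf P_M\,\Big\|\,\prod_e\mathbf P_{M_e}\Big).$$

The *first concept is the additive weak realization*

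$$X=U_1+\dots+U_m+Z,\qquad U_e\in G(0,K_e),\qquad Z\in G(0,Q-K_{[m]}), \tag{2}$$

with independent terms. It satisfies $I(X;U_S)=\Phi(K_S)$, where

$$\Phi(K)=\frac12\ln\frac{\det Q}{\det(Q-K)}\in[0,\infty],\qquad 0\preceq K\preceq Q.$$

The realizations of van Putten and van Schuppen [2] used in [1] have $m=1$ and a block-diagonal $Q-K_1$.

The *second concept is the greedy decomposition* of Edmonds [3] and Shapley [4], which bounds a submodular set function by an additive one. We apply it to matrix-valued functions in the semidefinite order. It turns the error covariances of a code into the matrices $K_e$ of (2).

The *third concept is wringing*, which removes the effect of a small dependence by revealing a small amount of information [5]. We reveal a very noisy copy of the source. Noisy copies enter converses in the work of Ozarow [6], and they are used to decorrelate measures in [7], [8]. The new step, Lemma 3.1, shows that such a copy makes the error covariance of nearly independent messages nearly submodular as a matrix.

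### B. The Source Network and Its Pangloss Plane

An encoder maps $X^n$ to messages $M_e\in[N_e]$, $e\in[m]$. Decoder $l\in[L]$ receives $M_{T_l}$, where $T_l\subseteq[m]$. It reproduces $B_lX$, for a given matrix $B_l$, with distortion

$$d_l=\frac1n\sum_{t=1}^n\|B_lX(t)-\hat X_l(t)\|^2 .$$

Fix levels $\Delta_l>0$. A rate vector $R\in[0,\infty)^m$ is *achievable* if, for every $\delta>0$ and all large $n$, some code has $\ln N_e\le n(R_e+\delta)$ and $\mathbf E d_l\le\Delta_l+\delta$ for all $e$ and $l$.

Two special cases are classical.

- In a *Gray–Wyner network*, $X=(X_1,\dots,X_L)$ with $X_l\in\mathbb R^{p_l}$, and $B_lX=X_l$. Message $e$ reaches the group $A_e=\{l:e\in T_l\}$.
- In *multiple description coding*, $B_l=I$ and there is a decoder for every nonempty set of messages.

The sum of achievable rates is at least the joint rate distortion function

$$R_X(\Delta)=\min\Big\{\frac12\ln\frac{\det Q}{\det D}\ :\ 0\prec D\preceq Q,\ \ \mathrm{tr}(B_lDB_l^T)\le\Delta_l\ \ \forall l\Big\}. \tag{3}$$

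By strict convexity the minimizer $D^*$ is unique. Following Gray and Wyner [9], the set of achievable $R$ with $R([m])=R_X(\Delta)$ is called the *Pangloss plane*. In multiple description coding it is called the region *without excess rate*.

For the two-receiver Gray–Wyner network, the plane is studied in [1], [10], [11], and the optimality of Gaussian auxiliary RVs in [12], [13]. For two descriptions, Ozarow [6] found the scalar Gaussian region, and Ahlswede [5] found the region without excess rate for finite sources. For more descriptions there are general inner and outer bounds [14]. Exact Gaussian results cover individual and central decoders [15], [16] and tree-structured decoders [17], while [18], [19] treat a scalar source under symmetric distortions. To our knowledge, the plane had not been determined for a general family $(T_l)$.

Two difficulties arise when the sets overlap. First, a decoder may combine its messages nonlinearly, so the map $S\mapsto Q-\mathcal E(M_S)$ need not be additive, as it is in (2). Second, messages on the plane are independent only up to $o(n)$ nats, and $o(n)$ nats can change an error covariance by a constant.

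### C. Wyner's Common Information on a Network

Wyner [20] also defined common information through distributed generation. In the network version, $X=(X_1,\dots,X_L)$, and there are finitely many independent uniform seeds $W_e\in[N_e]$, $e\in F$. Seed $e$ is given to the terminals in $A_e\subseteq[L]$. Terminal $l$ produces $\tilde X_l^n$ from its seeds and unlimited private randomness.

A vector $R\in[0,\infty)^F$ is *achievable for generation* if, for every $\delta>0$ and all large $n$, some scheme has $\ln N_e\le n(R_e+\delta)$ and $\mathrm{TV}(\mathbf P_{\tilde X^n},G^n)\le\delta$. Total variation is normalized to lie in $[0,1]$.

With one seed shared by all terminals, the least rate is Wyner's common information $C_W(Q)$; see [1], [11]. Kurri, Prabhakaran and Sarwate [21] study seeds shared by subsets, for finite alphabets and with a coordinator. Kela et al. [22] show that a covariance generated by independent seeds is a sum of positive semidefinite matrices supported on the groups; their result has no rate constraints. Generation with zero error is a different problem, solved for a Gaussian pair by Yu [23].

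## II. Main Results

The main contributions are:

(1) the Pangloss plane of every network of Section I-B;

(2) the rate region of every network of Section I-C.

The realizations (2) that meet the distortion constraints form the compact convex set

$$\mathcal K(\Delta)=\Big\{(K_1,\dots,K_m):\ K_e\succeq0,\ \ K_{[m]}\preceq Q,\ \ \mathrm{tr}\big(B_l(Q-K_{T_l})B_l^T\big)\le\Delta_l\ \ \forall l\Big\}.$$

**Theorem 2.1.** Consider the source (1), arbitrary sets $T_l$ and matrices $B_l$, and levels $\Delta_l>0$. Let $R\in[0,\infty)^m$ satisfy $R([m])=R_X(\Delta)$.

(a) $R$ is achievable if and only if some $K\in\mathcal K(\Delta)$ satisfies

$$R(S)\ \ge\ \frac12\ln\frac{\det Q}{\det(Q-K_S)}\qquad\text{for all }S\subseteq[m]. \tag{4}$$

Every such $K$ has $K_{[m]}=Q-D^*$.

(b) The Pangloss plane is nonempty if and only if some $K\in\mathcal K(\Delta)$ has $K_{[m]}=Q-D^*$.

(c) If $R$ is not achievable, there is $\delta>0$ such that, for all large $n$, every code with $\ln N_e\le n(R_e+\delta)$ for all $e$ satisfies

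$$\mathbf P\{d_l\le\Delta_l+\delta\ \text{ for all } l\}\le e^{-n\delta}.$$

When $X=(X_1,\dots,X_L)$, a matrix is said to be *supported on* $A\subseteq[L]$ if its $(l,l')$ block vanishes unless $l,l'\in A$.

**Theorem 2.2.** Consider the target law (1) and arbitrary groups $A_e$, $e\in F$.

(a) $R\in[0,\infty)^F$ is achievable for generation if and only if there are matrices $K_e\succeq0$, supported on $A_e$, such that $Q-K_F$ is block-diagonal and positive definite, and

$$R(S)\ge\Phi(K_S)\qquad\text{for all }S\subseteq F. \tag{5}$$

(b) If $R$ is not achievable for generation, there is $\delta>0$ such that, for all large $n$, every scheme with $\ln N_e\le n(R_e+\delta)$ for all $e$ has $\mathrm{TV}(\mathbf P_{\tilde X^n},G^n)\ge1-e^{-n\delta}$.

No time sharing is needed in either theorem, and weighted sums of rates are given by small convex programs. Suppose there are $k$ rates, with weights $w_1\ge\dots\ge w_k>w_{k+1}=0$. By (A4) below, the least value of $\sum_jw_jR_j$ is the minimum of

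$$\sum_{j=1}^k(w_j-w_{j+1})\,\Phi(K_{[j]})$$

over the matrices allowed in Theorem 2.1(b) or Theorem 2.2(a), respectively.

Wyner's two definitions of common information agree on every such network.

**Corollary 2.3.** Consider the Gray–Wyner network with a message for each group $A_e$, $e\in F$, and a private message for each decoder. Then $R\in[0,\infty)^F$ is achievable for generation if and only if, for all sufficiently small $\Delta_l>0$, the Pangloss plane contains a point whose rates on $F$ are at most $R$.

Next we measure what is lost when no seed reaches every terminal. Let $C(Q)\in[0,\infty]$ be the least total rate $R(F)$ in Theorem 2.2. Let $\Gamma$ be the graph on $[L]$ that joins two terminals when they share a seed. For a symmetric matrix $A$, let $A^\flat$ have the same diagonal as $A$ and off-diagonal entries $-|A_{ij}|$.

**Corollary 2.4.**

(a) Suppose the $X_l$ are scalar and the groups are all the pairs. If $Q^\flat\succ0$, then

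$$C(Q)=C_W(Q^\flat)+\frac12\ln\frac{\det Q}{\det Q^\flat}.$$

Otherwise $C(Q)=\infty$.

(b) For arbitrary groups and dimensions $p_l\ge1$, the following are equivalent.

- $C(Q)=C_W(Q)$ for every $Q\succ0$ whose off-diagonal blocks vanish outside the edges of $\Gamma$.
- $\Gamma$ is chordal, and every clique with at least two vertices lies in some $A_e$.

For a scalar source the matrices can be eliminated, and the converse has an explicit error term above the plane.

**Proposition 2.5.** Consider $m$ descriptions of a unit-variance scalar Gaussian source, with a level $\Delta_T\in(0,1]$ for each nonempty $T\subseteq[m]$. Let $\epsilon=R([m])-\frac12\ln(1/\Delta_{[m]})$. If $R$ is achievable, then for all $\lambda_T\ge0$, with $w_e=\sum_{T\ni e}\lambda_T$,

$$\sum_T\lambda_T\big(1-\Delta_T-\sqrt{8\epsilon}\,\big)\ \le\ \int_0^\infty\Big(1-\exp\big(-2R(\{e:w_e>s\})\big)\Big)\,ds. \tag{6}$$

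Conversely, $R$ is achievable if (6) holds for all $\lambda\ge0$ with the term $\sqrt{8\epsilon}$ deleted. In particular, (6) is necessary and sufficient when $\epsilon=0$.

For $m=2$ and $\epsilon=0$, (6) includes Ozarow's inequality $\Delta_1+\Delta_2\ge1+\Delta_{12}$.

## III. Proofs of the Main Theorems

### A. Further Development of the Three Concepts

We begin with four standard facts. In (A1)–(A3), Lemma 3.1 and Proposition 3.2, the law of $X^n$ need not be (1), and the messages take values in arbitrary standard Borel spaces.

**(A1)** If $X^n$ has finite second moments and finite differential entropy, the maximum entropy bound and the concavity of $\ln\det$ give

$$I(X^n;V)\ge h(X^n)-\frac n2\ln\det\big(2\pi e\,\mathcal E(V)\big).$$

**(A2)** Suppose that $\mathrm{KL}(\mathbf P_{X^n}\|G^n)=o(n)$, and put $Q_n=\frac1n\sum_t\mathbf EX(t)X(t)^T$. Then

$$\begin{aligned}\tfrac1n\mathrm{KL}(\mathbf P_{X^n}\|G^n)&=-\tfrac1nh(X^n)+\tfrac12\ln\det(2\pi Q)+\tfrac12\mathrm{tr}(Q^{-1}Q_n)\\&\ge\tfrac12\big[\mathrm{tr}(Q^{-1}Q_n)-p-\ln\det(Q^{-1}Q_n)\big].\end{aligned}$$

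Hence $Q_n\to Q$ and $h(X^n)/n\to\frac12\ln\det(2\pi eQ)$. If also $\mathcal E(V)\to D$, then by (A1)

$$D\preceq Q,\qquad\liminf\frac1nI(X^n;V)\ge\Phi(Q-D). \tag{7}$$

**(A3)** Let $\xi$ be a square-integrable vector, and put $\mathrm{mmse}(\xi|O)=\mathbf E\|\xi-\mathbf E[\xi|O]\|^2$. Let $V=\sqrt s\,\xi+Z$, with $Z$ standard Gaussian and independent of $(\xi,O)$. The I-MMSE identity [24] and the monotonicity of the error in $s$ give

$$\frac s2\,\mathrm{mmse}(\xi|O,V)\le I(\xi;V|O)\le\frac s2\,\mathrm{mmse}(\xi|O). \tag{8}$$

**(A4)** The function $\Phi$ is increasing, convex and lower semicontinuous. For $A,K\succeq0$ with $A+K\prec Q$, the difference

$$\Phi(A+K)-\Phi(A)=-\tfrac12\ln\det\big(I-K^{1/2}(Q-A)^{-1}K^{1/2}\big)$$

increases with $A$. Thus, if $K_{[k]}\prec Q$, the map $S\mapsto\Phi(K_S)$ is supermodular on $[k]$. The greedy vector $r_j=\Phi(K_{[j]})-\Phi(K_{[j-1]})$ therefore satisfies $r(S)\ge\Phi(K_S)$ for all $S\subseteq[k]$, with equality for each $S=[j]$. Moreover, any vector satisfying these inequalities dominates another that satisfies them with equality at $S=[k]$ [3].

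The next lemma is the main step. Its constants do not depend on the block length.

**Lemma 3.1 (Wringing).** For every $m$ and all $c,\eta>0$ there is $\varepsilon>0$ with the following property. Suppose $\mathbf E\|X^n\|^2\le nc$ and $\mathrm{TC}(M)\le n\varepsilon$. Let $Y_a=\sqrt a\,X^n+Z$, with $Z$ standard Gaussian and independent of $(X^n,M)$, and put $D_a(S)=\mathcal E(M_S,Y_a)$. Then there is $a\in(0,\eta]$ such that

$$D_a(S\cup T)+D_a(S\cap T)\ \preceq\ D_a(S)+D_a(T)+\eta I\qquad\text{for all }S,T\subseteq[m].$$

**Proof.** *Step 1: comparing two noise levels.* Fix $0<b<a$ and a unit vector $v\in\mathbb R^p$. Let $\xi=(v^TX(t))_{t\le n}$ and $V=\sqrt{a-b}\,\xi+Z'$, with independent standard noise $Z'$. Put

$$J(S)=I(\xi;V\mid M_S,Y_b).$$

The pair $(Y_b,V)$ is a stochastically degraded version of $Y_a$. Hence (8) gives

$$\tfrac12n(a-b)\,v^TD_a(S)v\ \le\ J(S)\ \le\ \tfrac12n(a-b)\,v^TD_b(S)v. \tag{9}$$

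Given $\xi$, the RV $V$ is independent of $(M,Y_b)$. Therefore

$$\begin{aligned}J(S\cap T)-J(S)&=I(M_{S\setminus T};V\mid M_{S\cap T},Y_b)\\&\le I(M_{S\setminus T};M_{T\setminus S}\mid M_{S\cap T},Y_b)+I(M_{S\setminus T};V\mid M_T,Y_b).\end{aligned}$$

The last term equals $J(T)-J(S\cup T)$. The term before it is at most

$$I(M_{S\setminus T};M_T)+I(M;Y_b)\ \le\ \mathrm{TC}(M)+I(X^n;Y_b)\ \le\ n(\varepsilon+bc/2).$$

Apply the left side of (9) to $S\cup T$ and $S\cap T$, and the right side to $S$ and $T$. Since $v$ is arbitrary,

$$D_a(S\cup T)+D_a(S\cap T)\ \preceq\ D_b(S)+D_b(T)+\frac{2\varepsilon+bc}{a-b}\,I. \tag{10}$$

*Step 2: choosing the levels.* Choose $\theta\in(0,\frac12]$ with $2\theta(2+c)\le\eta/2$, and an integer $N\ge2^{m+2}c/\eta$. Put $a_j=\eta\theta^j$ and $\varepsilon=a_N$.

Each matrix $D_a(S)$ decreases as $a$ increases, and $\sum_S\mathrm{tr}D_a(S)\in[0,2^mc]$. So for some $j\in\{0,\dots,N-1\}$, the levels $a=a_j$ and $b=a_{j+1}$ satisfy

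$$0\preceq D_b(S)-D_a(S)\preceq\frac{2^mc}N\,I\preceq\frac\eta4\,I\qquad\text{for all }S.$$

Since $\varepsilon\le b=\theta a$, the last coefficient in (10) is at most $(2+c)\theta/(1-\theta)\le\eta/2$. Substituting both bounds into (10) proves the lemma. ∎

The following converse serves both theorems. Only the messages in $F$ have limited rates.

**Proposition 3.2.** Let $F\subseteq[m]$, $R\in[0,\infty)^F$ and $\Delta_l\ge0$. Suppose that, along some sequence $n\to\infty$, there are RVs $(X^n,M)$ such that

1. $\mathrm{KL}(\mathbf P_{X^n}\|G^n)=o(n)$;
2. $\mathrm{TC}(M)=o(n)$;
3. for $e\in F$, $M_e$ takes at most $\exp(nR_e+o(n))$ values;
4. $\mathrm{tr}\big(B_l\,\mathcal E(M_{T_l})B_l^T\big)\le\Delta_l+o(1)$ for every $l$.

Then some $K\in\mathcal K(\Delta)$ satisfies $R(S)\ge\Phi(K_S)$ for all $S\subseteq F$.

**Proof.** *Step 1: a submodular limit.* By (A2), Lemma 3.1 applies for large $n$ with $c=\mathrm{tr}\,Q+1$ and with $\eta=\eta_n$ tending to zero slowly enough. Let $a=a(n)\to0$ be the resulting level.

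Along a subsequence, each $D_a(S)$ converges to a matrix $D(S)$ with $0\preceq D(S)\preceq Q$. The limit decreases as $S$ grows. Since $D_a(T_l)\preceq\mathcal E(M_{T_l})$, it satisfies

$$D(S\cup T)+D(S\cap T)\preceq D(S)+D(T),\qquad\mathrm{tr}\big(B_lD(T_l)B_l^T\big)\le\Delta_l. \tag{11}$$

For $S\subseteq F$ we have $I(X^n;M_S,Y_a)\le H(M_S)+nac/2\le nR(S)+o(n)$. By (7),

$$\Phi(Q-D(S))\le R(S),\qquad S\subseteq F. \tag{12}$$

Taking $S=\emptyset$ gives $D(\emptyset)=Q$.

*Step 2: a realization for each weight vector.* Fix $w\in[0,\infty)^F$. Relabel the messages so that $F=[k]$ and $w_1\ge\dots\ge w_k$, and put $w_{k+1}=0$. Define

$$K_j=D([j-1])-D([j])\succeq0,\qquad j\in[m].$$

Then $K_{[j]}=Q-D([j])\preceq Q$. For any $T\subseteq[m]$ and $j\in T$, apply (11) to the sets $[j-1]$ and $T\cap[j]$. This gives

$$K_j\succeq D(T\cap[j-1])-D(T\cap[j]).$$

Summing over $j\in T$ yields $Q-K_T\preceq D(T)$. By (11), $K\in\mathcal K(\Delta)$.

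By (12), $K_F\prec Q$. Let $r$ be the greedy vector of (A4). Summation by parts and (12) give

$$w\cdot r=\sum_{j\le k}(w_j-w_{j+1})\Phi(K_{[j]})\le\sum_{j\le k}(w_j-w_{j+1})R([j])=w\cdot R.$$

*Step 3: separation.* Let $\mathcal G$ be the set of vectors in $[0,\infty)^F$ for which the conclusion holds. It is closed and convex, because $\mathcal K(\Delta)$ is compact and convex and $\Phi$ is lower semicontinuous and convex. Increasing a coordinate of a point of $\mathcal G$ keeps it in $\mathcal G$.

Step 2 provides, for every $w\ge0$, a point $r\in\mathcal G$ with $w\cdot r\le w\cdot R$. No hyperplane can therefore separate $R$ strictly from $\mathcal G$, so $R\in\mathcal G$. ∎

The direct parts use soft covering with independent codebooks [20], [25], [26]. We include the argument in the form needed.

**Lemma 3.3.** Let $K_e\succeq0$, $e\in F$, satisfy $K_F\prec Q$ and (5), and let $\delta>0$. For each $e$, draw $N_e=\lceil\exp(n(R_e+\delta/2))\rceil$ codewords $u_e(i)$ with law $G(0,K_e)^n$, all independently. Put

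$$\tilde X^n=\sum_{e\in F}u_e(W_e)+Z^n,$$

where the $W_e$ are uniform, $Z^n$ has law $G(0,Q-K_F)^n$, and all are independent. Then the total variation between $G^n$ and the law of $\tilde X^n$ given the codebooks tends to zero in expectation.

**Proof.** Let $\ell_S(u_S,x)$ be the density, relative to $G^n$, of $X^n$ given $U_S^n=u_S$ in the realization (2) indexed by $F$. Let $\mathcal A$ be the set of $(u,x)$ on which $\ln\ell_S\le n(\Phi(K_S)+\delta/4)$ for all nonempty $S$. By the law of large numbers, $\mathbf P(\mathcal A^c)\to0$ under (2).

Given the codebooks, $\tilde X^n$ has a density $\Lambda(x)$ relative to $G^n$. It is the average of $\ell_F$ over all tuples of codewords, and $\mathbf E\Lambda(x)=1$. Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ keeps the terms in $\mathcal A$. Then $\int\mathbf E\Lambda_2\,dG^n=\mathbf P(\mathcal A^c)$.

Consider two index tuples that agree exactly on $S$. If $S=\emptyset$, their terms in $\Lambda_1(x)$ are independent. Otherwise, since $\mathbf E[\ell_F(U^n,x)\mid U^n_S]=\ell_S(U^n_S,x)$, their expected product is at most

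$$\mathbf E[\ell_F1_{\mathcal A}\,\ell_S]\le\exp\big(n(\Phi(K_S)+\delta/4)\big).$$

The fraction of such pairs is at most $\prod_{e\in S}N_e^{-1}\le\exp(-n(\Phi(K_S)+\delta/2))$. Thus $\mathrm{Var}\,\Lambda_1(x)\le2^{|F|}e^{-n\delta/4}$ for every $x$, and

$$\mathbf E\int|\Lambda-1|\,dG^n\le2^{|F|/2}e^{-n\delta/8}+2\mathbf P(\mathcal A^c)\to0.\qquad∎$$

### B. Proofs of the Theorems

The strong converses use the change-of-measure method; see [27].

**Proof of Theorem 2.1.** *Sufficiency in (a).* This part does not use the condition on $R([m])$. Let $K\in\mathcal K(\Delta)$ satisfy (4). The rates are finite, so $K_{[m]}\prec Q$. Draw the codebooks of Lemma 3.3 with $F=[m]$. On indices $(i_e)$, decoder $l$ applies $B_l$ letter by letter to $\sum_{e\in T_l}u_e(i_e)$.

Call a source word *good* if some index tuple gives $d_l\le\Delta_l+\delta/2$ for all $l$. Averaged over the codebooks, $\tilde X^n-\sum_{e\in T_l}u_e(W_e)$ has law $G(0,Q-K_{T_l})^n$. So $\tilde X^n$ is good with probability tending to one. By Lemma 3.3, there are fixed codebooks for which the same holds for $X^n$.

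For a good word, the encoder sends such a tuple. Otherwise it sends, on every channel, an additional index whose codeword is zero. By the Cauchy–Schwarz inequality, this case contributes $o(1)$ to $\mathbf Ed_l$. Hence $R$ is achievable.

*Necessity in (a), and part (c).* If $R$ is achievable, letting $\delta\to0$ gives codes that satisfy conditions 1, 3 and 4 of Proposition 3.2 with $F=[m]$.

Suppose instead that the conclusion of (c) fails. Then there are codes with $n\to\infty$ and $\delta_n\to0$ for which the event $\{d_l\le\Delta_l+\delta_n\ \forall l\}$ has probability greater than $e^{-n\delta_n}$. Condition the source on this event. Its relative entropy from $G^n$ is at most $n\delta_n$, so conditions 1, 3 and 4 hold again.

In either case, pass to a subsequence on which $\mathcal E(M)\to D$. Then $D\preceq Q$ and $\mathrm{tr}(B_lDB_l^T)\le\Delta_l$ for all $l$. By (3) and (7),

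$$H(M)\ge I(X^n;M)\ge nR_X(\Delta)-o(n).$$

Since $R([m])=R_X(\Delta)$, it follows that $\mathrm{TC}(M)\le\sum_e\ln N_e-H(M)\le o(n)$. This is condition 2, and Proposition 3.2 gives $K\in\mathcal K(\Delta)$ satisfying (4). That proves necessity. It also proves (c), because such a $K$ makes $R$ achievable.

For any such $K$, the matrix $Q-K_{[m]}$ is feasible in (3), with value at most $R([m])=R_X(\Delta)$. It therefore equals $D^*$.

*Part (b).* Necessity follows from (a). For sufficiency, use the greedy vector of (A4). ∎

**Proof of Theorem 2.2.** *Sufficiency.* Use Lemma 3.3 and fix good codebooks. The codewords $u_e$ vanish outside the group $A_e$. The blocks of $Z^n$ are independent, because $Q-K_F$ is block-diagonal. So terminal $l$ can form $\tilde X_l^n$ from its own seeds and private randomness.

*Necessity, and part (b).* It is enough to derive the stated condition from schemes, along some sequence $n\to\infty$, with $\ln N_e\le nR_e+o(n)$ and

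$$\alpha:=1-\mathrm{TV}(P,G^n)\ge e^{-o(n)},\qquad P=\mathbf P_{\tilde X^n}.$$

Let $M$ consist of the seeds and the $L$ private random variables, so that $m=|F|+L$. Its law $\mu$ is a product measure, and $\tilde X^n$ is a function of $M$.

The measure $P\wedge G^n$ has mass $\alpha$, and it has a density $g\in[0,1]$ relative to $P$. Define a new law of $M$ by $d\mu'=\alpha^{-1}g(\tilde X^n)\,d\mu$. Under $\mu'$, the output has law $P'=\alpha^{-1}(P\wedge G^n)\le\alpha^{-1}G^n$. Therefore

$$\mathrm{KL}(P'\|G^n)\le\ln(1/\alpha),\qquad\mathrm{TC}_{\mu'}(M)\le\mathrm{KL}(\mu'\|\mu)\le\ln(1/\alpha).$$

Apply Proposition 3.2 to $(\tilde X^n,M)$ under $\mu'$. Take $B_lX=X_l$ and $\Delta_l=0$, and let $T_l$ index the variables available to terminal $l$. We obtain $K\in\mathcal K(0)$ satisfying (5).

For each $l$, the matrix

$$Q-K_{T_l}=(Q-K_{[m]})+\sum_{e\notin T_l}K_e$$

has zero $(l,l)$ block. Each summand is positive semidefinite, so its $l$-th block row vanishes. Hence $K_{[m]}=Q$, each $K_e$ with $e\in F$ is supported on $A_e$, and each remaining $K_e$ is supported on one terminal. Thus $Q-K_F$ is block-diagonal. It is positive definite because $\Phi(K_F)<\infty$. ∎

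**Proof of Corollary 2.3.** For small $\Delta$, the block-diagonal matrix with blocks $(\Delta_l/p_l)I$ is dominated by $Q$. By Hadamard's inequality and the arithmetic–geometric mean inequality, it is then $D^*$. All constraints on traces are tight at $D^*$. So matrices $K_e\succeq0$ with $K_{[m]}=Q-D^*$ belong to $\mathcal K(\Delta)$ exactly when each is supported on the group that receives its message.

A point of the plane therefore gives matrices with $Q-K_F$ block-diagonal and positive definite, and Theorem 2.2 applies.

Conversely, take matrices as in Theorem 2.2, and let $\Delta$ be so small that $D^*\preceq Q-K_F$. Assign the diagonal blocks of $Q-K_F-D^*$ to the private messages. With large private rates, (4) holds. By (A4), the rates can be lowered until their sum is $\Phi(Q-D^*)=R_X(\Delta)$. Theorem 2.1 completes the proof. ∎

**Proof of Corollary 2.4.** Let $\mathcal C$ be the closed cone of sums of positive semidefinite matrices, each supported on a group or on one terminal. By Theorem 2.2 and (A4),

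$$C(Q)=\min\Big\{\frac12\ln\frac{\det Q}{\det P}\ :\ P\succ0\text{ block-diagonal},\ \ Q-P\in\mathcal C\Big\}. \tag{13}$$

Allowing single terminals does not change the minimum, since those summands can be added to $P$. The value $C_W(Q)$ is given by (13) with the constraint $P\preceq Q$.

(a) For pairs of scalars, $A\in\mathcal C$ if and only if $A^\flat\succeq0$ [28]. The constraint in (13) is thus $P\preceq Q^\flat$, and the claim follows.

(b) The matrix facts used here go back to [29]. Assume the second condition, and let $A\succeq0$ have off-diagonal blocks only on edges of $\Gamma$. A chordal graph has a vertex $l$ whose neighbors form a clique. With $\dagger$ denoting the pseudoinverse, $A_{\cdot l}A_{ll}^\dagger A_{l\cdot}$ is positive semidefinite and supported on $l$ and its neighbors. Subtracting it leaves a positive semidefinite matrix with the pattern of $\Gamma-l$. By induction $A\in\mathcal C$. Applying this to $A=Q-P$ gives $C(Q)=C_W(Q)$.

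If the second condition fails, it suffices to find $A\succeq0$ with the pattern of $\Gamma$ and $A\notin\mathcal C$. For small $s>0$, the matrix $Q=A+sI$ is then outside $\mathcal C$, so $C(Q)=\infty>C_W(Q)$. We use one coordinate per terminal and set all other entries to zero.

- If some clique with at least two vertices lies in no group, take the all-ones matrix on it. It has rank one, so all its positive semidefinite summands are multiples of it.
- If $\Gamma$ has a chordless cycle of length $r\ge4$, each group meets the cycle in at most two vertices. Put $\beta=1/(2\cos(\pi/r))$. On the cycle, let $A$ have unit diagonal, entry $\beta$ on one edge and $-\beta$ on the other edges. Its eigenvalues there are $1-2\beta\cos((2j+1)\pi/r)\ge0$. But $A^\flat$ has the eigenvalue $1-2\beta<0$, so $A\notin\mathcal C$ by the criterion in (a). ∎

**Proof of Proposition 2.5.** For a scalar source, the entropy power inequality can replace Lemma 3.1, in the manner of [6], [18]. We omit terms that vanish with the slack $\delta$ of the code.

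By the rate distortion bound, $\mathrm{TC}(M)\le n\epsilon$. For $a>0$, put $\varphi(S)=2I(M_S;Y_a)/(na)$. The maximum entropy bound gives

$$\varphi(T)\ge\frac1a\ln\frac{1+a}{1+a\Delta_T}\ge1-\Delta_T-a.$$

The conditional entropy power inequality gives

$$\varphi(S)\le\frac1a\ln\frac{1+a}{1+ae^{-2R(S)}}\le1-e^{-2R(S)}.$$

Order the messages by decreasing $w_j$, and put $k_j=\varphi([j])-\varphi([j-1])$. For every $T$,

$$I(M_T;Y_a)\le\sum_{j\in T}I(M_j;Y_a,M_{[j-1]})\le\sum_{j\in T}I(M_j;Y_a\mid M_{[j-1]})+\mathrm{TC}(M).$$

Hence $k(T)\ge1-\Delta_T-a-2\epsilon/a$. On the other hand, with $w_{m+1}=0$,

$$\sum_T\lambda_Tk(T)=\sum_j(w_j-w_{j+1})\varphi([j]),$$

which is at most the right side of (6). Take $a=\sqrt{2\epsilon}$, or let $a\to0$ if $\epsilon=0$.

For the other direction, $S\mapsto1-e^{-2R(S)}$ is nondecreasing and submodular. By [3], the right side of (6) is the maximum of $w\cdot k$ over the polytope

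$$\{k\ge0:\ k(S)\le1-e^{-2R(S)}\ \ \forall S\}.$$

If (6) holds for all $\lambda$ without the error term, separation gives a point of this polytope with $k(T)\ge1-\Delta_T$ for all $T$. This point belongs to $\mathcal K(\Delta)$ and satisfies (4). The sufficiency argument for Theorem 2.1 shows that $R$ is achievable. ∎

## IV. Concluding Remarks

For a nondegenerate Gaussian vector, additive Gaussian realizations attain the whole Pangloss plane of every single-encoder, one-hop network with mean-square distortions. They also attain the whole rate region of generation from independent shared seeds. Both converses rest on one fact: after wringing, nearly independent messages have submodular error covariances, and independent Gaussian components then do at least as well.

Two questions remain open. Above the plane, dependence between messages is useful, and the general region is unknown. Also, Proposition 2.5 shows that a small excess rate $\epsilon$ improves scalar distortions by at most $O(\sqrt\epsilon)$. We do not know whether the same order holds for vector sources.

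## References

[1] C. D. Charalambous and J. H. van Schuppen, "Characterization of conditional independence and weak realizations of multivariate Gaussian random variables: Applications to networks," arXiv:2001.06824, 2020.

[2] C. van Putten and J. H. van Schuppen, "The weak and strong Gaussian probabilistic realization problem," *J. Multivariate Anal.*, 1983.

[3] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[4] L. S. Shapley, "Cores of convex games," *Int. J. Game Theory*, 1971.

[5] R. Ahlswede, "The rate-distortion region for multiple descriptions without excess rate," *IEEE Trans. Inf. Theory*, 1985.

[6] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, 1980.

[7] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, 2020.

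[8] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[9] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, 1974.

[10] K. B. Viswanatha, E. Akyol and K. Rose, "The lossy common information of correlated sources," *IEEE Trans. Inf. Theory*, 2014.

[11] G. Xu, W. Liu and B. Chen, "A lossy source coding interpretation of Wyner's common information," *IEEE Trans. Inf. Theory*, 2016.

[12] E. Sula and M. Gastpar, "The Gaussian lossy Gray-Wyner network," arXiv:2002.01348, 2020.

[13] E. Stylianou, C. D. Charalambous and J. H. van Schuppen, "Characterization of the Gray-Wyner rate region for multivariate Gaussian sources: Optimality of Gaussian auxiliary RV," arXiv:2205.07588, 2022.

[14] R. Venkataramani, G. Kramer and V. K. Goyal, "Multiple description coding with many channels," *IEEE Trans. Inf. Theory*, 2003.

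[15] H. Wang and P. Viswanath, "Vector Gaussian multiple description with individual and central receivers," *IEEE Trans. Inf. Theory*, 2007.

[16] J. Chen, "Rate region of Gaussian multiple description coding with individual and central distortion constraints," *IEEE Trans. Inf. Theory*, 2009.

[17] Y. Xu, J. Chen and Q. Wang, "The sum rate of vector Gaussian multiple description coding with tree-structured covariance distortion constraints," *IEEE Trans. Inf. Theory*, 2017.

[18] C. Tian, S. Mohajer and S. N. Diggavi, "Approximating the Gaussian multiple description rate region under symmetric distortion constraints," *IEEE Trans. Inf. Theory*, 2009.

[19] L. Song, S. Shao and J. Chen, "A lower bound on the sum rate of multiple description coding with symmetric distortion constraints," *IEEE Trans. Inf. Theory*, 2014.

[20] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

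[21] G. R. Kurri, V. M. Prabhakaran and A. D. Sarwate, "Coordination through shared randomness," *IEEE Trans. Inf. Theory*, 2021.

[22] A. Kela, K. von Prillwitz, J. Åberg, R. Chaves and D. Gross, "Semidefinite tests for latent causal structures," *IEEE Trans. Inf. Theory*, 2020.

[23] L. Yu, "Exact common information and exact channel synthesis for correlated Gaussian sources," arXiv:2608.26012, 2026.

[24] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[25] Y. Steinberg, "Resolvability theory for the multiple-access channel," *IEEE Trans. Inf. Theory*, 1998.

[26] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[27] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[28] E. G. Boman, D. Chen, O. Parekh and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra Appl.*, 2005.

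[29] J. Agler, J. W. Helton, S. McCullough and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern," *Linear Algebra Appl.*, 1988.
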